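\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\bW}{\bm W}\newcommand{\bV}{\bm V}\newcommand{\bU}{\bm U}
\newcommand{\bT}{\bm T}\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\newcommand{\bmm}{\bm m}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\sT}{\mathsf T}\newcommand{\sU}{\mathsf U}
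\newcommand{\E}{\mathbb E}\newcommand{\reals}{\mathbb R}
\newcommand{\psd}{\mathbb S_+^d}
\newcommand{\eps}{\epsilon}\newcommand{\dd}{\mathrm d}\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\MMSE}{\mathsf{MMSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Information-Theoretic Limits for the Matrix Tensor Product\\ with Distributed Views and Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents hold different noisy views of the tensor product of an $n\times d$ random matrix with itself. They have unlimited computing power, but can exchange only $o(n^2)$ bits. This paper gives single-letter formulas for the smallest mean-squared error matrix and the largest mutual information that they can attain, both for every fixed speaking order and for unlimited interaction. The noise is Gaussian, the rows are bounded and i.i.d.\ with a known law, $d$ and the number of agents are fixed, and side information of vanishing strength is allowed in order to break symmetries. The coupling matrices are arbitrary. The formulas come from a recursion in which each speaker finds the global maximizer of the replica potential of her own view. The resulting error can be strictly worse than the Bayes risk for the pooled data. It can also be strictly better than that of approximate message passing on the pooled data and that of any agent working alone.

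The main tool is a central limit theorem that holds conditionally on an arbitrary transcript of $o(n^2)$ bits. It shows that such a transcript is no more informative about a typical row than an explicit linear Gaussian channel.
\end{abstract}

\tableofcontents

\section{Introduction}

Low-rank matrix estimation is one of the few problems in high-dimensional statistics for which the best possible error is known exactly. Single-letter formulas for the mutual information and the minimum mean-squared error (MMSE) were predicted by the replica method \cite{lkz} and proved for the spiked Wigner model \cite{bdmklz,lm}. Reeves \cite{reeves} extended them to the matrix tensor product model, which describes any finite collection of bilinear views of a common signal.

These formulas presuppose that one estimator sees all the data. However, different views, such as several networks on one population, are often held by different parties. Each view has $n^2$ entries, while the signal has only order $n$. What can the parties achieve if they can talk, but cannot afford to pool their data?

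There are two natural guesses. The first is that nothing is lost, since each view carries only $O(n)$ nats about the signal. The second is that the parties can do no better than approximate message passing (AMP), which they can run by exchanging vectors. This paper determines the answer, and both guesses are wrong in general. The pooled problem is governed by the global maximizer of a potential function, and AMP by its lowest stationary point. The distributed problem is governed by an equilibrium in which every agent is at the global maximizer of her own potential.

\subsection{The distributed matrix tensor product model}

The signal is $\bX=(X_1,\dots,X_n)^\top\in\reals^{n\times d}$, and $\bZ=(Z_1,\dots,Z_n)$ is side information known to everyone. Throughout, the pairs $(X_i,Z_i)$ are i.i.d.\ copies of a pair $(X_0,Z_0)$ with known law, $Z_0$ takes values in a Euclidean space, and $\|X_0\|\le1$. Any other bound can be absorbed into the couplings.

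\begin{definition}
There are $L$ agents. Agent $l$ observes $\bY_l=(\bY^a)_{a\in\cA_l}$, where the $\cA_l$ are disjoint finite sets and
\begin{align}
\bY^a=\frac1{\sqrt n}\bX B_a\bX^\top+\bW^a. \label{eq:model}
\end{align}
The $B_a$ are arbitrary $d\times d$ matrices and the $\bW^a$ are independent standard Gaussian matrices. We write $\bY=(\bY_1,\dots,\bY_L)$. Everything except $n$ is fixed.
\end{definition}

Thus agent $l$ holds a matrix tensor product observation in the sense of \cite{reeves}, with coupling $S_l=\sum_{a\in\cA_l}\mathsf{vec}(B_a)\mathsf{vec}(B_a)^\top$. Every positive semidefinite $S_l$ arises in this way. A \emph{linear observation} of strength $R\succeq0$ is $\bV_R=\bX R^{1/2}+\bW$, where $\bW$ is a fresh standard Gaussian matrix.

\begin{definition}
In a \emph{protocol}, the agents add binary messages to a public record $\cP$. Initially the record holds common randomness and a linear observation of strength $\eps_nI_d$. The next speaker and the length of her message are determined by $\bZ$ and the record. Her message is any measurable function of her view, $\bZ$ and the record. A sequence of protocols indexed by $n$ is \emph{subquadratic} if the total length of the messages is at most $b_n=o(n^2)$ and $\eps_n\to0$.
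\end{definition}

The vanishing linear observation removes ambiguities such as the sign of $\bX$. It is needed only for achievability, and allowing it strengthens the converse statements.

\subsection{Overview of contributions}

Under these assumptions we prove the following.
\begin{itemize}
\item For every fixed speaking order, the optimal MMSE matrix and mutual information of subquadratic protocols are given by a recursion on $d\times d$ matrices (Theorem~\ref{thm:rounds}).
\item For unlimited interaction, they are given by the least equilibrium of this recursion, taken in the limit of a vanishing perturbation (Theorem~\ref{thm:unlimited}). This performance can be approached with $O(n)$ bits, and improving on it takes $\Omega(n^2)$ bits.
\item In the rank-one spiked Wigner model with a centered prior, and apart from boundary cases, weak recovery is possible exactly when one agent is above the information-theoretic threshold or the total signal-to-noise ratio is above the spectral threshold (Corollary~\ref{cor:weak}).
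\item For one agent, the formula of \cite{reeves} is a sum of two terms. The first is exactly the information that survives compression to $o(n^2)$ bits (Example~\ref{ex:compress}).
\end{itemize}
No convexity is assumed, and an agent may hold enough data to cross a first-order phase transition. We do not treat budgets proportional to $n^2$ beyond the lower bound just mentioned. The optimal protocol uses exact posterior means, so it need not be computationally efficient.

The proofs rest on two ideas.
\begin{itemize}
\item \textbf{Stein's method given a transcript.} Conditioning on $o(n^2)$ bits can alter the noise on a scale far larger than the free energy. We show that Gaussian integration by parts remains valid in the directions that a speaker was unable to estimate (Theorem~\ref{thm:clt}).
\item \textbf{Comparison with an exchangeable protocol.} A local statement of this kind cannot decide which of several fixed points an agent reaches. We decide this for one permutation-equivariant protocol, where the method of types shows that the incoming messages act as memoryless side information. We then prove that no other protocol adds more than $o(n)$ nats to it.
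\end{itemize}

\subsection{Related work}

For pooled data, multiview formulas appear in \cite{br,reeves}, extensions to tensors in \cite{cmx,rr25}, AMP in \cite{rr23}, and spectral thresholds in \cite{ysl}. In spiked matrix models AMP is known to be optimal among first-order methods \cite{cmw} and among low-degree polynomials \cite{fjsw}. Those results restrict computation, which is free here.

Inference under communication constraints has a long history \cite{ha,bgmnw,bho}. For planted problems, Dudeja and Hsu \cite{dh} and Garg et al.\ \cite{ghps} prove communication and memory lower bounds. These concern the order of the resources needed, rather than the exact limiting error.

The closest precursor of our formula is the work of Manoel et al.\ \cite{mktz}. They use the replica method to study one pass over mini-batches, in which earlier batches are summarized by an effective product prior. This corresponds to our recursion when each agent speaks once. To our knowledge, neither a converse over all encodings nor a formula for interaction has appeared before.

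Several ingredients are borrowed. The messages in our protocol are TAP fields \cite{tap}, exchanged in the manner of turbo decoding and expectation propagation \cite{tenbrink,minka}. Stein's method was applied to local fields by Chatterjee \cite{chatterjee}. Bounding Fisher information by message length is the idea of \cite{bho}. The control of a posterior covariance by a small linear observation is as in \cite{reeves,em}. The averaged form of Lemma~\ref{lem:mono} is classical \cite{ac}. The systematic use of order-preserving maps is taken from \cite{reeves}.

\subsection{Notation}

We write $\psd$ for the positive semidefinite matrices, $\preceq$ for the Loewner order, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Rows of a matrix are treated as column vectors. The MMSE matrix is
\[
\MMSE(\bX\mid F)=\E\big[(\bX-\E[\bX\mid F])^\top(\bX-\E[\bX\mid F])\big].
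\]
The information density $\imath(\bX;D\mid F)$ is $\log(\dd P_{\bX\mid D,F}/\dd P_{\bX\mid F})$ evaluated at $\bX$. Its mean is $I(\bX;D\mid F)$. The negative part of such a log-likelihood ratio has mean at most one, so if its mean is $o(n)$ then it is $o(n)$ in probability. The abbreviation w.h.p.\ means with probability tending to one. Constants $C$ do not depend on $n$.

\section{Statement of main results}

\subsection{The response of one agent}

Let $\Lambda=\E[X_0X_0^\top]$ and $\cQ=\{Q:0\preceq Q\preceq\Lambda\}$. With $W_0\sim\mathcal N(0,I_d)$, define
\begin{align*}
\cI(R)&=I(X_0;R^{1/2}X_0+W_0\mid Z_0), & \cD(R)&=\tfrac12\langle R,\Lambda\rangle-\cI(R),\\
\Gamma(R)&=2\nabla\cD(R), & \cD^*(Q)&=\sup_{R\succeq0}\big\{\tfrac12\langle R,Q\rangle-\cD(R)\big\}.
\end{align*}
By the I-MMSE relation \cite{gsv,reeves}, $\Lambda-\Gamma(R)$ is the MMSE matrix of this $d$-dimensional channel. The function $\cD$ is convex, and $\Gamma$ is Lipschitz and order-preserving. The couplings enter through
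\[
\cK_l(Q)=\sum_{a\in\cA_l}\big(B_aQB_a^\top+B_a^\top QB_a\big),\qquad \xi_l(Q)=\tfrac12\langle\cK_l(Q),Q\rangle .
\]
Each $\cK_l$ is self-adjoint and order-preserving. Put $\cK=\sum_l\cK_l$ and $\cK_{-l}=\cK-\cK_l$.

We use the following result of Reeves \cite[Corollary~1 and Proposition~5]{reeves}. For every $R\succeq0$,
\begin{align}
\lim_{n\to\infty}\tfrac1nI(\bX;\bY_l,\bV_R\mid\bZ)&=\hat\cI_l(R)\coloneqq\tfrac12\langle R,\Lambda\rangle+\tfrac12\xi_l(\Lambda)-\hat\cD_l(R),\label{eq:reeves}\\
\hat\cD_l(R)&\coloneqq\max_{Q\in\cQ}\inf_{\tilde R\succeq0}\big\{\cD(R+\tilde R)+\tfrac12\xi_l(Q)-\tfrac12\langle\tilde R,Q\rangle\big\}.\label{eq:maxmin}
\end{align}
Moreover, the value of \eqref{eq:maxmin} is unchanged if the infimum is restricted to $\tilde R\preceq\cK_l(I_d)$.

\begin{lemma}\label{lem:phi}
For every $R\succeq0$,
\begin{align}
\hat\cD_l(R)=\max_{Q\in\cQ}\big\{\tfrac12\langle R,Q\rangle+\tfrac12\xi_l(Q)-\cD^*(Q)\big\},\label{eq:hopf}
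\end{align}
and the set of maximizers has a greatest element $\Phi_l(R)$. The map $\Phi_l$ is order-preserving, and $\Phi_l(R+H)\to\Phi_l(R)$ as $H\to0$ in $\psd$. For all $H\succeq0$,
\begin{gather}
\tfrac12\langle H,\Lambda-\Phi_l(R+H)\rangle\le\hat\cI_l(R+H)-\hat\cI_l(R)\le\tfrac12\langle H,\Lambda-\Phi_l(R)\rangle,\label{eq:slope}\\
\Phi_l(R)=\Gamma\big(R+\cK_l(\Phi_l(R))\big).\label{eq:fp}
\end{gather}
\end{lemma}

We call $\Phi_l$ the \emph{response} of agent $l$. It is discontinuous at her first-order phase transitions. The lemma is proved in Section~\ref{sec:phi}.

\subsection{A fixed speaking order}

Fix speakers $l_1,l_2,\dots$. Start from $R_l^{(0)}=0$ for all $l$, and write $R^{(r)}=\sum_lR_l^{(r)}$ and $R_{-l}^{(r)}=R^{(r)}-R_l^{(r)}$. In round $r$, with $l=l_r$, set
\begin{align}
Q^{(r)}=\Phi_l\big(R_{-l}^{(r-1)}\big),\qquad R_l^{(r)}=\cK_l\big(Q^{(r)}\big),\qquad R_{l'}^{(r)}=R_{l'}^{(r-1)}\quad(l'\ne l).\label{eq:rec}
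\end{align}
By induction each $R^{(r)}_l$ is nondecreasing in $r$. By \eqref{eq:fp}, $Q^{(r)}=\Gamma(R^{(r)})$.

\begin{theorem}\label{thm:rounds}
Fix $r\ge1$ and $l_1,\dots,l_r$. Every subquadratic protocol with this speaking order satisfies
\[
\tfrac1n\MMSE(\bX\mid\bY_{l_r},\bZ,\cP)\succeq\Lambda-Q^{(r)}-o(1)I_d,\qquad \tfrac1nI(\bX;\cP\mid\bZ)\le\cI(R^{(r)})+o(1).
\]
There is a subquadratic protocol with this speaking order for which
\[
\tfrac1n\MMSE(\bX\mid\bZ,\cP)\to\Lambda-Q^{(r)},\qquad\tfrac1nI(\bX;\cP\mid\bZ)\to\cI(R^{(r)}).
\]
\end{theorem}

Under the optimal protocol, a listener with no view does as well as the last speaker. The limit for any other agent is found by making her the speaker of one more round.

\subsection{Unlimited interaction}

For $\eps>0$, run \eqref{eq:rec} in the cyclic order $1,\dots,L,1,\dots$ with each $\Phi_l(\cdot)$ replaced by $\Phi_l(\eps I_d+\cdot)$. Let $\bar Q_\eps$ be the increasing limit of $Q^{(r)}$. It is nondecreasing in $\eps$, and we define
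\[
Q^\star=\lim_{\eps\downarrow0}\bar Q_\eps .
\]
For almost every $\eps$, the matrix $\bar Q_\eps$ is the least solution of the equilibrium equations
\begin{align}
Q=\Phi_l\big(\eps I_d+\cK_{-l}(Q)\big),\qquad l=1,\dots,L;\label{eq:equil}
\end{align}
see Proposition~\ref{prop:equil}.

\begin{theorem}\label{thm:unlimited}
Every subquadratic protocol, with any number of rounds and any adaptive speaking order, satisfies for every $l$
\[
\tfrac1n\MMSE(\bX\mid\bY_l,\bZ,\cP)\succeq\Lambda-Q^\star-o(1)I_d,\qquad\tfrac1nI(\bX;\cP\mid\bZ)\le\cI(\cK(Q^\star))+o(1).
\]
There is a subquadratic protocol for which
\[
\tfrac1n\MMSE(\bX\mid\bZ,\cP)\to\Lambda-Q^\star,\qquad\tfrac1nI(\bX;\cP\mid\bZ)\to\cI(\cK(Q^\star)).
\]
\end{theorem}

\begin{remark}\label{rem:bits}
For any fixed tolerance, and any fixed positive strength of the initial linear observation, the construction needs only a bounded number of rounds and $O(n)$ bits. In the other direction, a diagonal argument shows that for every $\delta>0$ there is $c>0$ such that, for large $n$, no protocol with $b_n\le cn^2$ and $\eps_n\le c$ improves on these limits by $\delta$.
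\end{remark}

\subsection{Gaussian structure of short transcripts}

The next two results drive both theorems. They apply to a class of random variables slightly larger than the class of transcripts.

\begin{definition}
Let $\Omega$ be a random variable such that $(\bX,\Omega)$ is independent of the noise in \eqref{eq:model}. A \emph{factored transcript} is a random variable $\Pi$ with $e^{o(n^2)}$ possible values such that
\begin{align}
\Pr(\Pi=\pi\mid\bX,\Omega,\bY)=f_0(\pi,\bX,\Omega)\prod_{l=1}^Lf_l\big(c_l(\pi,\Omega),\bY_l\big),\label{eq:factor}
\end{align}
where $f_0,\dots,f_L$ take values in $[0,1]$. We call $C_l=c_l(\Pi,\Omega)$ the \emph{context} of agent $l$. Agents with $f_l\equiv1$ may be declared \emph{silent}.
\end{definition}

For a protocol, $f_l$ is the product of the conditional probabilities of the messages of agent $l$. Her context needs to contain the transcript only up to her last message. The factor $f_0$ will accommodate a stopping rule that depends on $\bX$.

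For $\bx\in\reals^{n\times d}$ define the $n\times d$ matrices
\begin{align*}
\sT_l(\by,\bx)=\frac1{\sqrt n}\sum_{a\in\cA_l}\big(\by^a\bx B_a^\top+(\by^a)^\top\bx B_a\big),\qquad
\sU_l(\bx)=\sT_l(\bY,\bx)-\bx\,\cK_l\big(\Lambda-\tfrac1n\bx^\top\bx\big).
\end{align*}
We call $\sU_l(\bx)$ the \emph{field} of agent $l$ at the estimate $\bx$. Let $\bT=\sum_l\sT_l(\bY,\bX)$ and $A=\cK(\Lambda)$.

\begin{theorem}[Conditional central limit theorem]\label{thm:clt}
For every factored transcript there is a sequence $s_n\to0$ with the following property. Let $\tilde\bV$ be a linear observation of strength $s_nI_d$. Put $\bmm_l=\E[\bX\mid\bY_l,C_l,\tilde\bV]$, or $\bmm_l=0$ if $l$ is silent, and
\[
\hat Q_l=\tfrac1n\bmm_l^\top\bmm_l,\quad\hat R=\sum_l\cK_l(\hat Q_l),\quad\bU=\sum_l\sU_l(\bmm_l),\quad N_i=T_i-U_i-(A-\hat R)X_i .
\]
Then $\frac1n\bmm_l^\top\bX-\hat Q_l\to0$ in probability. Furthermore, let $\Theta_1,\dots,\Theta_n$ be vectors of fixed dimension that are functions of $(\bX,\Omega,\Pi)$. For every bounded Lipschitz $\phi$ and $t\in\reals^d$,
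\begin{align}
\frac1n\sum_{i=1}^n\phi\big(\Theta_i,U_i,(m_{l,i},\hat Q_l)_l\big)\Big\{e^{\ii t^\top N_i}-e^{-t^\top(A-\hat R)t/2}\Big\}\to0\quad\text{in probability}.\label{eq:clt}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:dom}
In Theorem~\ref{thm:clt}, suppose that $\Omega=(\bZ,\Xi)$ and $I(\bX;\Xi,\Pi\mid\bY,\bZ)=o(n)$. Consider a subsequence along which $(\hat Q_l)_l$ converges in law to $(Q_l)_l$, and let $R=\sum_l\cK_l(Q_l)$. Then $Q_l\preceq\Gamma(R)$ almost surely for every $l$, and along this subsequence
\[
\limsup\tfrac1nI(\bX;\Pi\mid\bZ)\le\E[\cI(R)].
\]
\end{theorem}

These results are proved in Sections~\ref{sec:clt} and~\ref{sec:dom}.

\section{Properties and examples}

\subsection{Properties of the response}\label{sec:phi}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
We drop the index $l$. By convexity, $\cD(R)=\max_{Q\in\cQ}\{\frac12\langle R,Q\rangle-\cD^*(Q)\}$, and $\Gamma(R)$ is a maximizer. The minimax theorem gives
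\[
\inf_{\tilde R\succeq0}\big\{\cD(R+\tilde R)-\tfrac12\langle\tilde R,Q\rangle\big\}=\max_{Q'\in\cQ,\,Q'\succeq Q}\big\{\tfrac12\langle R,Q'\rangle-\cD^*(Q')\big\}.
\]
Since $\xi$ is nondecreasing on $\psd$, this turns \eqref{eq:maxmin} into \eqref{eq:hopf}.

Call $R'\succ0$ regular if the convex function $\hat\cD$ is differentiable there. Regular points are dense. At such a point, $2\nabla\hat\cD(R')$ is the unique maximizer in \eqref{eq:hopf}. By \eqref{eq:reeves}, convexity and the I-MMSE relation, it is also the limit of $\Lambda-\frac1n\MMSE(\bX\mid\bY_l,\bV_{R'},\bZ)$. Hence it is order-preserving in $R'$.

Given $R$, choose regular points $R_j\succ R$ that decrease to $R$, and let $\Phi(R)$ be the decreasing limit of $2\nabla\hat\cD(R_j)$. Every $R'\succ R$ dominates some $R_j$, and each $R_j$ dominates a neighborhood of $R$. It follows that $\Phi$ does not depend on the choice, is order-preserving, and has the stated continuity. The objective in \eqref{eq:hopf} is upper semicontinuous, so $\Phi(R)$ is a maximizer. Every maximizer $Q$ satisfies $\hat\cD(R')\ge\hat\cD(R)+\frac12\langle R'-R,Q\rangle$ for all $R'\succeq0$. This gives \eqref{eq:slope}, and also $\langle H,Q\rangle\le\langle H,\Phi(R+tH)\rangle$ for $t>0$. Letting $t\downarrow0$ shows that $Q\preceq\Phi(R)$.

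Finally let $Q=\Phi(R)$, $R'=R+\cK(Q)$ and $Q'=\Gamma(R')$. By the first-order condition, $Q$ maximizes the concave function $\frac12\langle R',\cdot\rangle-\cD^*$. Thus $Q/2$ is a subgradient of $\cD$ on $\psd$ at $R'$, which implies $Q\preceq Q'$. The matrix $Q'$ maximizes the same concave function. Hence the objective in \eqref{eq:hopf} at $Q'$ exceeds that at $Q$ by $\frac12\xi(Q'-Q)\ge0$. So $Q'$ is a maximizer, and $Q'=Q$.
\end{proof}

\subsection{Equilibria}

The monotone function $\eps\mapsto\bar Q_\eps$ is differentiable almost everywhere.

\begin{prop}\label{prop:equil}
Let $\eps>0$ and $\bar R_\eps=\cK(\bar Q_\eps)$.
\begin{enumerate}[(i)]
\item $\bar Q_\eps=\Gamma(\eps I_d+\bar R_\eps)$. If $Q\succeq0$ and $\Phi_l(\eps I_d+\cK_{-l}(Q))\preceq Q$ for all $l$, then $\bar Q_\eps\preceq Q$.
\item At a point of differentiability, $\bar Q_\eps$ solves \eqref{eq:equil}. Moreover, there is $\delta_0>0$ such that
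\[
0\preceq R\preceq\bar R_\eps+\delta_0I_d\quad\text{and}\quad R\preceq\cK(\Gamma(\eps I_d+R))\qquad\Longrightarrow\qquad R\preceq\bar R_\eps .
\]
\end{enumerate}
\end{prop}

\begin{proof}
The identity in (i) is the limit of $Q^{(r)}=\Gamma(\eps I_d+R^{(r)})$. The bound follows by induction on $r$.

For (ii), monotonicity gives $\Phi_l(\eps I_d+\cK_{-l}(\bar Q_\eps))\succeq\bar Q_\eps$. If $\eps'>\eps$, the argument of $\Phi_l$ in the recursion for $\eps'$ eventually dominates $\eps I_d+\cK_{-l}(\bar Q_\eps)$. The left-hand side is therefore at most $\bar Q_{\eps'}$, and we let $\eps'\downarrow\eps$.

Let $M=I_d+\frac{\dd}{\dd\eps}\bar R_\eps\succeq I_d$. By (i) and the Lipschitz property of $\Gamma$, as $h\downarrow0$,
\[
\cK\big(\Gamma(\eps I_d+\bar R_\eps+hM)\big)=\bar R_{\eps+h}+o(h)=\bar R_\eps+h(M-I_d)+o(h).
\]
Take the least $h\ge0$ with $R\preceq\bar R_\eps+hM$, so that $h\le\delta_0$. If $\delta_0$ is small, the display gives $R\preceq\bar R_\eps+h(M-\frac12I_d)$. This contradicts minimality unless $h=0$.
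\end{proof}

\subsection{Examples}

\begin{example}[Compression of one view]\label{ex:compress}
Let $L=1$ and $Q=\Phi_1(0)$. By \eqref{eq:hopf} and \eqref{eq:fp},
\begin{align}
\hat\cI_1(0)=\cI(\cK_1(Q))+\tfrac12\xi_1(\Lambda-Q).\label{eq:split}
\end{align}
By Theorem~\ref{thm:rounds}, the first term is the most information per row that a summary of $o(n^2)$ bits can retain. The second term is lost by every such summary.
\end{example}

\begin{example}[One matrix divided among agents]
Suppose that $Z_i$ includes a group label $g_i$ from a finite set. Let agent $l$ see those entries of $n^{-1/2}\bX B\bX^\top+\bW$ for which $M_l(g_i,g_{i'})=1$, where the $M_l$ are zero-one matrices with disjoint supports. This is \eqref{eq:model} with rows $e_{g_i}\otimes X_i$ and couplings $M_l\otimes B$. Dividing the rows of a data matrix among the agents is a special case. Here $\xi_l$ is typically not convex.
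\end{example}

\begin{example}[Weak agents]\label{ex:weak}
Let $Q^{\sf amp}_\eps$ be the least fixed point of $Q\mapsto\Gamma(\eps I_d+\cK(Q))$, which is the state evolution map of AMP on the pooled data \cite{rr23}. Let $Q^{\sf amp}$ be its limit as $\eps\downarrow0$. Proposition~\ref{prop:equil}(i) gives $Q^\star\succeq Q^{\sf amp}$.

Equality holds if $\|\cK_l(I_d)\|<1$ for all $l$. Indeed, let $Q=\Phi_l(\eps I_d+\cK_{-l}(Q_\eps^{\sf amp}))$ and take the least $h\ge0$ with $Q\preceq Q^{\sf amp}_\eps+hI_d$. Since $\|X_0\|\le1$, we have $\Gamma(R+tI_d)\preceq\Gamma(R)+tI_d$ for $t\ge0$. Then \eqref{eq:fp} gives $h\le h\|\cK_l(I_d)\|$, so $h=0$, and Proposition~\ref{prop:equil}(i) applies.
\end{example}

For the rest of this section let $d=1$, with no side information. Then $\cK_l(q)=\lambda_lq$, where $\lambda_l$ is the usual signal-to-noise ratio of the spiked Wigner model. Write $\Phi_\lambda$ for the response of an agent with ratio $\lambda$. By \eqref{eq:hopf}, $\Phi_\lambda(0)$ is nondecreasing in $\lambda$.

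\begin{cor}\label{cor:weak}
Let $\E X_0=0$ and $\Lambda>0$, and let $\lambda_{\sf IT}=\sup\{\lambda:\Phi_\lambda(0)=0\}$. If $\max_l\lambda_l>\lambda_{\sf IT}$ or $\sum_l\lambda_l>\Lambda^{-2}$, then $Q^\star>0$. If $\max_l\lambda_l<\lambda_{\sf IT}$ and $\sum_l\lambda_l<\Lambda^{-2}$, then $Q^\star=0$.
\end{cor}

\begin{proof}
Put $\lambda=\sum_l\lambda_l$ and recall that $\Gamma(R)=\Lambda^2R+o(R)$. We always have $Q^\star\ge\Phi_l(0)$. If $\lambda\Lambda^2>1$, then $\Gamma(\lambda q)>q$ on some interval $(0,q_0)$, so $\bar Q_\eps\ge q_0$ for all $\eps$.

For the second claim choose $a>\Lambda^2$ with $a\lambda<1$, and let $q$ solve $q=a(\eps+\lambda q)$. Since $\Phi_l(0)=0$, the number $q'=\Phi_l(\eps+(\lambda-\lambda_l)q)$ tends to zero with $\eps$. For small $\eps$, \eqref{eq:fp} then gives $q'\le a(\eps+(\lambda-\lambda_l)q+\lambda_lq')$, so $q'\le q$. Hence $\bar Q_\eps\le q\to0$.
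\end{proof}

\begin{example}[Both guesses fail]
Let $X_0$ be Bernoulli with a small parameter $p$. The posterior mean is at most $p/(1-p)$ times the likelihood ratio, so $p^2\le\Gamma(R)\le p^2e^R/(1-p)$. Hence, for a total ratio $\lambda\le p^{-3/2}$, the map $q\mapsto\Gamma(\lambda q)$ has no fixed point in $[4p^2,p^{3/2}]$, and $Q^{\sf amp}\le4p^2$.

By \eqref{eq:split}, $\frac\lambda4(p-\Phi_\lambda(0))^2$ is at most the entropy of $X_0$. So $\Phi_\lambda(0)\ge p/2$ at $\lambda=p^{-3/2}/2$. If this ratio is divided among weak agents, Example~\ref{ex:weak} gives $Q^\star\le4p^2$, far below the value for pooled data.

It also follows that $\Phi_\lambda(0)$ jumps across $[4p^2,p^{3/2}]$ at some $\lambda_c\in(0,p^{-3/2}/2]$. Limits of maximizers are maximizers, so $\Phi_{\lambda_c}(0)\ge p^{3/2}$. Give each of two agents a ratio $\lambda<\lambda_c$. Either agent alone has overlap at most $4p^2$, and so does AMP on the pooled data. But $Q^{(2)}\ge\Phi_\lambda(\lambda p^2)$. By \eqref{eq:slope} and the continuity of \eqref{eq:reeves} in $\lambda$, the lower limit of this as $\lambda\uparrow\lambda_c$ is at least $\Phi_{\lambda_c}(0)\ge p^{3/2}$. Thus a single message of $O(n)$ bits takes the second agent past both benchmarks.
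\end{example}

\section{Proofs of main results}

\subsection{Profiles and a reference protocol}

A sequence of observations $F$ has \emph{profile} $\cJ$ if, for every $H\succeq0$,
\[
\tfrac1n\imath(\bX;\bV_H\mid F)\to\cJ(H)\quad\text{in probability}.
\]
As a function of $H^{1/2}$, this density vanishes at zero and is locally Lipschitz with constant $C(n+\sqrt n\|\bW\|_F)$, where $\bW$ is the noise in $\bV_H$. The convergence therefore holds in $L^1$, and it suffices to check it for countably many $H$. Define
\[
\cJ_{l,R}(H)=\hat\cI_l(R+H)-\hat\cI_l(R).
\]
The first lemma says that a small amount of advice has a small effect on the error.

\begin{lemma}\label{lem:advice}
Suppose that $F$ has profile $\cJ_{l,R}$, and let $Q=\Phi_l(R)$. For every $\delta>0$ there is $c>0$ with the following property. If $\imath(\bX;D\mid F)\le cn$ w.h.p., then every estimate $\hat\bX(F,D)$ with rows in the unit ball satisfies
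\[
\tfrac1n(\bX-\hat\bX)^\top(\bX-\hat\bX)\succeq\Lambda-Q-\delta I_d\quad\text{w.h.p.}
\]
In particular, $\bmm=\E[\bX\mid F,D]$ satisfies $\frac1n\bmm^\top\bmm\preceq Q+2\delta I_d$ w.h.p.
\end{lemma}

\begin{proof}
By a finite net it suffices to consider one unit vector $v$. Put $e=v^\top(\Lambda-Q)v$. By Lemma~\ref{lem:phi} there is $t>0$ with $\cJ_{l,R}(tvv^\top)\ge\frac t2(e-\delta/2)$. Take $c<t\delta/4$. Suppose that the event
\[
\big\{\|(\bX-\hat\bX)v\|^2\le n(e-\delta),\ \imath(\bX;D\mid F)\le cn\big\}
\]
has probability at least $p>0$ along a subsequence. Let $\tilde P$ be the law conditioned on this event. Under $\tilde P$, $\bV=\bV_{tvv^\top}$ is still a linear observation of $\bX$, and
\[
\tilde\E\,\imath(\bX;\bV\mid F)=\tilde I(\bX;\bV\mid F,D)+\tilde\E\,D_{\rm KL}\big(\tilde P_{\bV\mid F,D}\,\|\,P_{\bV\mid F}\big).
\]
The first term on the right is at most $\frac t2\tilde\E\|(\bX-\hat\bX)v\|^2\le\frac t2n(e-\delta)$. By data processing, the second is at most
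$D_{\rm KL}(\tilde P_{\bX,F,D}\,\|\,P_{\bX\mid F}P_{F,D})\le cn+\log(1/p)$.
The left-hand side is $n\cJ_{l,R}(tvv^\top)+o(n)$, a contradiction. The last claim follows by taking conditional expectations and using $\frac1n\bX^\top\bX\to\Lambda$.
\end{proof}

The second lemma says that an agent learns no more from a conversation than a listener does.

\begin{lemma}\label{lem:mono}
Let $\bar Y_1,\dots,\bar Y_L$ be conditionally independent given $(\bX,F)$. Let $M_1,\dots,M_b$ be the messages of a protocol in which $F$ is public and agent $l$ holds $\bar Y_l$. Then $I(\bX;M_{\le b}\mid F,\bar Y_l)\le I(\bX;M_{\le b}\mid F)$. With probability at least $1-2/n$,
\[
\imath(\bX;M_{\le t}\mid F,\bar Y_l)\le\imath(\bX;M_{\le t}\mid F)+2\log n\quad\text{for all }t\le b.
\]
\end{lemma}

\begin{proof}
Let $p_t(G)$ be the conditional probability of the realized $M_t$ given $(F,M_{<t},G)$, and let $p_t$ be the same without $G$. If $l$ speaks, then $p_t(\bX,\bar Y_l)=p_t(\bar Y_l)$. Otherwise $p_t(\bX,\bar Y_l)=p_t(\bX)$, because the private data remain independent given $(\bX,F,M_{<t})$. Therefore
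\[
\imath(\bX;M_{\le t}\mid F)-\imath(\bX;M_{\le t}\mid F,\bar Y_l)=\sum_{\substack{s\le t\\ l\text{ speaks}}}\log\frac{p_s(\bX)}{p_s}+\sum_{\substack{s\le t\\ l\text{ listens}}}\log\frac{p_s(\bar Y_l)}{p_s}.
\]
For each of the two sums, the exponential of its negative is a nonnegative supermartingale started at one. Jensen's inequality and the maximal inequality give the two claims.
\end{proof}

The next result is proved in Section~\ref{sec:ref}.

\begin{prop}[Reference protocol]\label{prop:ref}
Fix a finite speaking order. There is a protocol with this order whose transcript $\Pi^0$ has $O(n\log n)$ bits, and which has the properties below. Agent $l$ uses $\bY_l$, $\bZ$, private randomness, and private linear observations $\Xi_l$ whose total strength tends to zero. For every round $r\ge0$:
\begin{enumerate}[(i)]
\item for every $l$, the observations $(\bY_l,\Xi_l,\bZ,\Pi^0_{\le r})$ have profile $\cJ_{l,R_{-l}^{(r)}}$;
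\item $\frac1nI(\bX;\Pi^0_{\le r}\mid\bZ)\ge\cI(R^{(r)})-o(1)$ and $\frac1n\MMSE(\bX\mid\bZ,\Pi^0_{\le r})\preceq\Lambda-\Gamma(R^{(r)})+o(1)I_d$.
\end{enumerate}
\end{prop}

Using common randomness, a public linear observation can be split into independent weaker ones. The reference protocol is thus realized by a subquadratic protocol.

\subsection{Proof of Theorem~\ref{thm:rounds}}

Proposition~\ref{prop:ref}(ii) gives achievability once the converse is known.

For the converse we make two reductions. First, fix $\eps>0$ and add a linear observation of strength $\eps I_d$ to $\bZ$. For large $n$ it can simulate the initial observation of the protocol. By the chain rule and \eqref{eq:slope}, this replaces $\Gamma$ and $\Phi_l$ by their shifts by $\eps I_d$, and $\cI$ by $\cI(\eps I_d+\cdot)-\cI(\eps I_d)$. By Lemma~\ref{lem:phi}, each round of the shifted recursion converges to \eqref{eq:rec} as $\eps\downarrow0$. Second, fix the common randomness at a value that is at least as good as the average for the quantity to be bounded. It now suffices to treat a deterministic protocol with no initial observation. Call its transcript $\Pi^1$.

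Run the reference protocol in parallel on the same data. We show by induction that, for $0\le k\le r$,
\begin{align}
I(\bX;\Pi^1_{\le k}\mid\bZ,\Pi^0_{\le k})=o(n).\label{eq:contain}
\end{align}
Suppose that this holds before round $k$. For $k'\le k$ and $l=l_{k'}$, put $F_{k'}=(\bY_l,\Xi_l,\bZ,\Pi^0_{<k'})$. Apply Lemma~\ref{lem:mono} with public information $(\bZ,\Pi^0_{<k'})$ and private data $(\bY_l,\Xi_l)$. This gives
\begin{align}
I(\bX;\Pi^1_{<k'}\mid F_{k'})=o(n).\label{eq:contain2}
\end{align}

Now apply Theorem~\ref{thm:clt} to $\Pi=(\Pi^0_{\le k},\Pi^1_{\le k})$. An agent who has not spoken is silent. An agent $l$ who last spoke in round $k'$ has context $(\bZ,\Xi_l,\Pi^0_{\le k'},\Pi^1_{\le k'})$. Her own last messages do not change her posterior, so $\bmm_l=\E[\bX\mid F_{k'},\Pi^1_{<k'},\tilde\bV]$. The observation $\tilde\bV$ contributes at most $s_nn/2$ nats. By \eqref{eq:contain2}, Proposition~\ref{prop:ref}(i) and Lemma~\ref{lem:advice}, $\hat Q_l\preceq Q^{(k')}+\delta I_d$ w.h.p.\ for every $\delta>0$.

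Every limit in law of $\hat R$ is therefore at most $R^{(k)}$. Theorem~\ref{thm:dom} applies with $\Xi=(\Xi_l)_l$, since these observations have vanishing strength. It gives
\begin{align}
I(\bX;\Pi^0_{\le k},\Pi^1_{\le k}\mid\bZ)\le n\cI(R^{(k)})+o(n).\label{eq:total}
\end{align}
Subtracting the bound in Proposition~\ref{prop:ref}(ii) proves \eqref{eq:contain}.

The bound on mutual information follows from \eqref{eq:total} with $k=r$. The bound on the MMSE follows from \eqref{eq:contain2} with $k'=r$ and Lemma~\ref{lem:advice}. \qed

\subsection{Proof of Theorem~\ref{thm:unlimited}}

For achievability, add a linear observation of strength $\eps I_d$ to $\bZ$ and use Theorem~\ref{thm:rounds} with $r$ rounds in cyclic order. Let $n\to\infty$, then $r\to\infty$, then $\eps\downarrow0$, and take a diagonal sequence.

For the converse, the preceding induction cannot be used, because its errors accumulate over the rounds. Fix $\eps$ as in Proposition~\ref{prop:equil}(ii), and make the same two reductions. Write $\bar Q=\bar Q_\eps$ and $\bar R=\cK(\bar Q)$, and let $\cI,\Gamma,\Phi_l$ refer to the model with augmented $\bZ$. It suffices to prove the bounds with $\bar Q$ in place of $Q^\star$, since $\eps$ can be arbitrarily small.

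Run the reference protocol in cyclic order, for a number of rounds that grows sufficiently slowly. Then
\begin{align}
I(\bX;\Pi^0\mid\bZ)\ge n\cI(\bar R)-o(n),\label{eq:ref-inf}
\end{align}
and $F_l=(\bY_l,\Xi_l,\bZ,\Pi^0)$ has profile $\cJ_{l,\cK_{-l}(\bar Q)}$. By \eqref{eq:equil}, the corresponding response is $\bar Q$ for every agent. Take $\delta>0$ with $2\delta\cK(I_d)\preceq\delta_0I_d$. Let $c$ be valid in Lemma~\ref{lem:advice} for all $l$.

\paragraph{Stopping.} Write the given transcript as a string $\Pi^1$ of $b=o(n^2)$ bits, padded if necessary. Define
\[
\imath_t=\imath(\bX;\Pi^1_{\le t}\mid\bZ,\Pi^0),\qquad\tau=\min\{t:\imath_t>cn/2\}\wedge b,\qquad\Pi^2=(\tau,\Pi^1_{\le\tau}).
\]
The event $\{\tau=t\}$ is determined by $(\bX,\bZ,\Pi^0,\Pi^1_{\le t})$. Hence $\Pi=(\Pi^0,\Pi^2)$ is a factored transcript, in which $f_0$ is the indicator of stopping. We use the contexts $(\bZ,\Xi_l,\Pi)$. The variable $\tau$ has entropy $O(\log n)$, so the hypothesis of Theorem~\ref{thm:dom} holds.

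\paragraph{No agent jumps.} A union bound shows that w.h.p.\ every bit has probability at least $n^{-3}$ given $(\bZ,\Pi^0)$ and the earlier bits. On this event $\imath_\tau\le cn/2+3\log n$. In the same way, $\Pr(\tau=t\mid F_l,\Pi^1_{\le t})$, evaluated at $t=\tau$, is at least $n^{-3}$ w.h.p. Together with Lemma~\ref{lem:mono}, this gives w.h.p.
\[
\imath(\bX;\Pi^2\mid F_l)\le\imath(\bX;\Pi^1_{\le t}\mid F_l)\big|_{t=\tau}+3\log n\le cn/2+8\log n .
\]
Adding $\tilde\bV$ changes the density by $o(n)$ in probability. By Lemma~\ref{lem:advice}, $\hat Q_l\preceq\bar Q+2\delta I_d$ w.h.p.\ for every $l$.

\paragraph{The equilibrium is stable.} Let $R$ be a subsequential limit as in Theorem~\ref{thm:dom}. The last step gives $R\preceq\bar R+\delta_0I_d$. Theorem~\ref{thm:dom} gives $R=\sum_l\cK_l(Q_l)\preceq\cK(\Gamma(R))$. So $R\preceq\bar R$ almost surely, by Proposition~\ref{prop:equil}(ii). The information bound in Theorem~\ref{thm:dom} and \eqref{eq:ref-inf} now yield
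\[
I(\bX;\Pi^2\mid\bZ,\Pi^0)=o(n).
\]

\paragraph{Conclusion.} Given $(\bX,\bZ,\Pi^0)$, the realized value of $\Pi^2$ has the same probability as the corresponding prefix of $\Pi^1$. Given only $(\bZ,\Pi^0)$, it has at most the probability of that prefix. Thus $\imath(\bX;\Pi^2\mid\bZ,\Pi^0)\ge\imath_\tau$. It follows that $\imath_\tau\le cn/2$ w.h.p., which means that $\tau=b$ and $\imath_b\le cn/2$.

Lemmas~\ref{lem:mono} and~\ref{lem:advice} therefore apply to the whole transcript. They give
\[
\tfrac1n\MMSE(\bX\mid F_l,\Pi^1)\succeq\Lambda-\bar Q-(\delta+o(1))I_d .
\]
They also give $\hat Q_l\preceq\bar Q+2\delta I_d$ w.h.p.\ for the factored transcript $(\Pi^0,\Pi^1)$. By Theorem~\ref{thm:dom}, $\frac1nI(\bX;\Pi^1\mid\bZ)\le\cI(\bar R+2\delta\cK(I_d))+o(1)$. Let $\delta\downarrow0$. \qed

\section{Stein's method given a transcript: Proof of Theorem~\ref{thm:clt}}\label{sec:clt}

Let $\theta_l(\bx)=(n^{-1/2}\bx B_a\bx^\top)_{a\in\cA_l}$. For a tuple of matrices, $\|\cdot\|$ is the largest spectral norm. We write $a_i\approx a'_i$ if $\frac1n\sum_i\E\|a_i-a'_i\|\to0$. We will use
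\begin{align}
\|\sT_l(\by,\bx)\|_F\le Cn^{-1/2}\|\by\|\,\|\bx\|_F,\qquad\E\|\bY\|^2\le Cn.\label{eq:op}
\end{align}

\subsection{Smoothing and the choice of $s_n$}

Let $b$ be the logarithm of the number of values of $\Pi$, plus a large multiple of $n\log n$. Put
\[
\eta=(b/n^2)^{1/3},\qquad u=1-\eta,\qquad\kappa=\eta^{1/4},
\]
so that $\eta\to0$ and $\eta\ge n^{-1/3}$. Split the noise in \eqref{eq:model} as $\bW'+\bW''$, with independent Gaussian entries of variances $u$ and $\eta$. Let $\bY'=\bY-\bW''$. This cleaner copy of the data is used only in the analysis.

Let $\varphi_v$ be the centered Gaussian density with variance $v$ in each coordinate. By \eqref{eq:factor}, the law of $(\bX,C_l,\bY'_l,\bY_l)$ has the form
\[
\nu_l(\dd\bx,\dd c)\,\varphi_u(\by'-\theta_l(\bx))\,\varphi_\eta(\by-\by')\,f_l(c,\by)\,\dd\by'\,\dd\by
\]
for a finite measure $\nu_l$. The posterior of $\bX$ given $(C_l,\bY'_l,\bY_l)$ is therefore proportional to
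\begin{align}
\exp\big\{\tfrac1u\langle\bY'_l,\theta_l(\bx)\rangle-\tfrac1{2u}\|\theta_l(\bx)\|_F^2\big\}\,\nu_l(\dd\bx\mid C_l).\label{eq:expfam}
\end{align}
The posterior given $(C_l,\bY_l)$ has the same form, with $\bY_l$ and $1$ in place of $\bY_l'$ and $u$. Uniformly in $\bx$, the two exponents differ by at most $C\sqrt n\,\|\frac\eta u\bY'-\bW''\|+C\eta n$. Hence $I(\bX;\bY'_l\mid\bY_l,C_l)\le C\sqrt\eta\,n$.

Let $\tilde\bV$ have strength $sI_d$, and let $\E'_l$ denote expectation given $(C_l,\tilde\bV,\bY_l,\bY'_l)$. For an agent who is not silent, put $\bmm'_l=\E'_l\bX$, and let $K_l$ be the covariance matrix of $\mathsf{vec}(\bX)$ under $\E'_l$. The first- and second-order I-MMSE relations give
\[
\frac12\int_0^\kappa\E\|\bmm'_l-\bmm_l\|_F^2\,\dd s\le I(\bX;\bY'_l\mid\bY_l,C_l),\qquad\int_0^\kappa\E\|K_l\|_F^2\,\dd s\le n .
\]
By Markov's inequality there is $s_n\in(0,\kappa]$ such that, for all these agents,
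\begin{align}
\E\|\bmm'_l-\bmm_l\|_F^2\le C\kappa n,\qquad\E\|K_l\|_F^2\le Cn/\kappa.\label{eq:choice}
\end{align}
For a silent agent put $\bmm'_l=0$. Each entry of $\frac1n(\bmm_l')^\top(\bX-\bmm'_l)$ has conditional second moment at most $\|K_l\|_F/n$. Together with \eqref{eq:choice}, this proves the first claim of the theorem. It also shows that
\begin{align}
E_l\coloneqq\tfrac1n(\bX-\bmm'_l)^\top\bX\quad\text{satisfies}\quad\E\|E_l-(\Lambda-\hat Q_l)\|\to0.\label{eq:E}
\end{align}

\subsection{The score of the transcript}

Clip the entries of $\bmm_l$, $\hat Q_l$ and $\sU_l(\bmm_l)$ to $[-n,n]$, and round them to multiples of $1/n$. Append the results to $\Pi$ and to the context of agent $l$ alone. Append $\tilde\bV$ to $\Omega$ and to all contexts. The appended values are functions of $(C_l,\tilde\bV,\bY_l)$, so \eqref{eq:factor} still holds with new $f_l$, and $\E'_l$ is unchanged. The new $\Pi$ has at most $e^b$ values. Let $\check U_i\approx U_i$ and $\check R\approx\hat R$ be computed from the rounded values.

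Let $\cF=\sigma(\bX,\Omega,\Pi)$. Given $\cF$, the density of $\bY'$ is proportional to
\[
\prod_l\varphi_u(\by'_l-\theta_l(\bX))\,\big(f_l(C_l,\cdot)*\varphi_\eta\big)(\by'_l).
\]
Its logarithmic gradient is $-\bW'/u+\Sigma$, where
\[
\Sigma_l=\nabla\log\big(f_l(C_l,\cdot)*\varphi_\eta\big)(\bY'_l)=\eta^{-1}\E[\bW''_l\mid\cF,\bY'].
\]
The first expression shows that $\Sigma_l$ is a function of $(C_l,\bY'_l)$, and that it vanishes for a silent agent. The second gives
\begin{align}
\E\|\Sigma\|^2\le Cn/\eta,\qquad\E\|\Sigma\|_F^2\le2b/\eta.\label{eq:score}
\end{align}
The first bound is Jensen's inequality. For the second, $\bW''$ is independent of $(\bX,\Omega,\bY')$, and $\Pi$ carries at most $b$ nats about it. On the other hand, a law with mean $\mu$ has relative entropy at least $\|\mu\|_F^2/(2\eta)$ with respect to $\varphi_\eta$.

Fix $t\in\reals^d$. Let $G_{l,i}(\bx)$ be the gradient of the linear function $\by\mapsto t^\top\sT_l(\by,\bx)_i$. Its components are
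\[
G_{l,i}^a(\bx)=n^{-1/2}\big\{e_i(\bx B_a^\top t)^\top+(\bx B_at)e_i^\top\big\},\qquad a\in\cA_l .
\]
We will integrate by parts along the vector field $\Delta_i=(G_{l,i}(\bX-\bmm'_l))_l$. The key estimate is that the transcript is insensitive to this direction:
\begin{align}
\langle\Sigma,\Delta_i\rangle\approx0.\label{eq:key}
\end{align}
To prove it, note that $\langle\Sigma_l,G_{l,i}(\bX-\bmm_l')\rangle$ is the $i$th entry of $\sT_l(\Sigma,\bX-\bmm'_l)t$. For $a\in\cA_l$, the matrix $\Sigma^a$ is constant under $\E_l'$, so
\[
\E'_l\|\Sigma^a(\bX-\bmm'_l)\|_F^2=\big\langle(\Sigma^a)^\top\Sigma^a,\ \E'_l(\bX-\bmm'_l)(\bX-\bmm'_l)^\top\big\rangle\le\sqrt d\,\|\Sigma\|\,\|\Sigma\|_F\|K_l\|_F .
\]
The same bound holds for $(\Sigma^a)^\top$. Sum over the agents who are not silent, and use the Cauchy--Schwarz and H\"older inequalities with \eqref{eq:choice} and \eqref{eq:score}:
\[
\frac1n\sum_i\E|\langle\Sigma,\Delta_i\rangle|\le\frac Cn\sum_l\E\Big[\big(\|\Sigma\|\,\|\Sigma\|_F\|K_l\|_F\big)^{1/2}\Big]\le C\Big(\frac{b}{n^2\eta^2\kappa}\Big)^{1/4}=C\eta^{3/16}.
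\]

\subsection{Integration by parts}

Let $g$ be a bounded smooth function of $\bY'$ with bounded gradient, which may depend on $\cF$. The field $\Delta_i$ and its derivatives are bounded for each $n$, so
\begin{align}
\E\Big[g\,\big\{\tfrac1u\langle\bW',\Delta_i\rangle-\langle\Sigma,\Delta_i\rangle-\dv\Delta_i\big\}\,\Big|\,\cF\Big]=\E\big[\langle\nabla g,\Delta_i\rangle\mid\cF\big].\label{eq:ibp}
\end{align}
Direct calculation gives
\begin{align}
\langle\theta_l(\bx'),G_{l,i}(\bx)\rangle=t^\top\cK_l\big(\tfrac1n\bx^\top\bx'\big)x'_i,\qquad
\langle G_{l,i}(\bx),G_{l,i'}(\bx')\rangle=1_{\{i=i'\}}\,t^\top\cK_l\big(\tfrac1n\bx^\top\bx'\big)t+O(1/n),\label{eq:inner}
\end{align}
uniformly over matrices with bounded rows. Since $\bW'_l=\bY'_l-\theta_l(\bX)$, we obtain from \eqref{eq:op}, \eqref{eq:choice} and \eqref{eq:E}
\[
\tfrac1u\langle\bW',\Delta_i\rangle\approx t^\top\Big\{T_i-\sum_l\sT_l(\bY,\bmm_l)_i-(A-\hat R)X_i\Big\}.
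\]
By \eqref{eq:expfam}, the gradient of a posterior mean with respect to $\bY'_l$ is $1/u$ times its posterior covariance with $\theta_l(\bX)$. Summing over the agents who are not silent,
\[
-\dv\Delta_i=\frac1u\sum_l\E'_l\langle G_{l,i}(\bX-\bmm'_l),\theta_l(\bX)\rangle=\frac1u\sum_l\E'_l\big[t^\top\cK_l(E_l)X_i\big]\approx t^\top\sum_l\cK_l(\Lambda-\hat Q_l)m_{l,i}.
\]
These two displays and \eqref{eq:key} show that the expression in braces in \eqref{eq:ibp} is $\approx t^\top N_i$.

Let $N'_i=\sum_l\sT_l(\bY',\bX)_i-\check U_i-(A-\check R)X_i$ and $\sigma=t^\top(A-\check R)t$. Then $N'_i\approx N_i$, and $\sigma$ is bounded and $\cF$-measurable. Given $\cF$, the function $t^\top N'_i$ is affine in $\bY'$, with gradient $(G_{l,i}(\bX))_l$. For $i\ne i'$, $\alpha\in[0,1]$ and $\beta\in\{0,-1\}$, take
\[
g=\exp\big(\ii\alpha\,t^\top N'_i+\ii\beta\,t^\top N'_{i'}\big),\qquad\psi(\alpha)=\E[g\mid\cF].
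\]
By \eqref{eq:ibp}, \eqref{eq:inner} and \eqref{eq:E},
\[
|\psi'(\alpha)+\alpha\sigma\psi(\alpha)|\le\varepsilon_i ,
\]
where $\varepsilon_i\approx0$ is $\cF$-measurable and does not depend on $\alpha,\beta,i'$. Hence $|\psi(1)-e^{-\sigma/2}\psi(0)|\le C\varepsilon_i$. Using both values of $\beta$, we see that $\zeta_i=e^{\ii t^\top N'_i}-e^{-\sigma/2}$ satisfies $|\E[\zeta_i\bar\zeta_{i'}\mid\cF]|\le C\varepsilon_i$. It follows that $\frac1n\sum_i\phi_i\zeta_i\to0$ in $L^2$ for any bounded $\cF$-measurable weights $\phi_i$. Take $\phi_i$ to be $\phi$ evaluated at the rounded arguments. This proves \eqref{eq:clt}. \qed

\section{Sufficiency of the fields: Proof of Theorem~\ref{thm:dom}}\label{sec:dom}

Let $[X_i]$ be a finite quantization of $X_i$ whose cells have diameter at most $h$ and boundaries of probability zero. Let $\nu_i$ be the conditional law of $[X_i]$ given $([X_1],\dots,[X_{i-1}],\bZ,\Pi)$, viewed as a point of a simplex. Write $\hat Q=(\hat Q_l)_l$ and
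\[
O_i=\big(Z_i,\ U_i,\ (m_{l,i})_l,\ \nu_i,\ \hat Q\big).
\]
Let $k$ be uniform on $\{1,\dots,n\}$. By \eqref{eq:op}, $(X_k,T_k,O_k)$ is tight. Pass to a further subsequence along which it converges in law to $(X_0,T,O)$, where $O=(Z_0,U,(m_l)_l,\nu,Q)$. By the law of large numbers, $(X_0,Z_0)$ is independent of $Q$. The law of $(X_k,Z_k)$ does not depend on $n$. By Lusin's theorem we may therefore use test functions that are only measurable in these two variables.

We identify both conditional laws linking $X_0$ and $T$. First, \eqref{eq:clt} gives $A-R\succeq0$ and
\begin{align}
T\mid X_0,O\ \sim\ \mathcal N\big(U+(A-R)X_0,\ A-R\big).\label{eq:cond1}
\end{align}
Second, we claim that
\begin{align}
\Pr(X_0\in\dd x\mid T,O)\ \propto\ e^{T^\top x-x^\top Ax/2}\,P_{X_0\mid Z_0}(\dd x).\label{eq:cond2}
\end{align}

To prove \eqref{eq:cond2}, fix a bounded continuous $g$. Let $\gamma(Z_0,T)$ be its mean under the right-hand side; this is uniformly Lipschitz in $T$. Given $(\bY,\bZ)$ and all other rows, the log-likelihood of $X_i=x$ is $T_i^\top x-\frac12x^\top Ax$, up to an error that vanishes in mean uniformly in $x$. The error comes from the diagonal entries and from $\frac1n\bX^\top\bX-\Lambda$. So the conditional mean of $g(X_i)$ is $\gamma(Z_i,T_i)+o(1)$ in $L^1$.

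Divide $\{1,\dots,n\}$ into $p$ intervals of nearly equal length. Let $\cG_i$ be generated by $\bY$, $\bZ$, the rows before $i$, and the rows outside the interval of $i$. Let $T_i^\circ$ be obtained from $T_i$ by setting the rows in that interval to zero in the second argument of each $\sT_l$. Then $T_i^\circ$ is $\cG_i$-measurable and $\E\|T_i-T_i^\circ\|^2\le C/p$. By the tower property,
\[
\E\big|\E[g(X_i)\mid\cG_i]-\gamma(Z_i,T_i^\circ)\big|\le Cp^{-1/2}+o(1).
\]
Let $D=(\Xi,\Pi,\tilde\bV)$. The chain rule on each interval gives
\[
\sum_iI(X_i;D\mid\cG_i)\le p\,I(\bX;D\mid\bY,\bZ)=o(n).
\]
By Pinsker's inequality, the preceding bound remains true on average over $i$ when we also condition on $D$. Now $O_i$ is a function of $(\cG_i,D)$. Hence, for bounded Lipschitz $\phi$,
\[
\limsup\big|\E\big[\phi(O_k,T_k)\{g(X_k)-\gamma(Z_k,T_k)\}\big]\big|\le Cp^{-1/2}.
\]
Letting $p\to\infty$ proves \eqref{eq:cond2}.

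By \eqref{eq:cond1} and Bayes' rule, the law of $X_0$ given $(T,O)$ is its law given $O$, tilted by $\exp\{(T-U)^\top x-\frac12x^\top(A-R)x\}$. This is also valid when $A-R$ is singular. Comparing with \eqref{eq:cond2},
\begin{align}
\Pr(X_0\in\dd x\mid O)\ \propto\ e^{U^\top x-x^\top Rx/2}\,P_{X_0\mid Z_0}(\dd x).\label{eq:suff}
\end{align}
Thus $(Z_0,U,Q)$ is a sufficient statistic of $O$.

Next apply \eqref{eq:clt} with all agents silent. The convergence is in probability, so it persists after multiplication by a bounded function of $\hat Q$. It shows that $T-AX_0\sim\mathcal N(0,A)$ given $(X_0,Z_0,Q)$. Dividing characteristic functions and using \eqref{eq:cond1}, we find
\[
U\mid X_0,Z_0,Q\ \sim\ \mathcal N(RX_0,R).
\]
Given $Q$, the variable $O$ is therefore equivalent to $Z_0$ together with a linear observation of strength $R$.

The first claim of Theorem~\ref{thm:clt} gives $\E[(X_0-m_l)(X_0-m_l)^\top\mid Q]=\Lambda-Q_l$. Since $m_l$ is a function of $O$, this matrix is at least $\Lambda-\Gamma(R)$. Hence $Q_l\preceq\Gamma(R)$.

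For the information bound, note that $\nu$ is the law of $[X_0]$ given $\nu$. By the chain rule for entropy,
\[
\tfrac1nH([\bX]\mid\bZ,\Pi)=\E H(\nu_k)\to H([X_0]\mid\nu)\ge H([X_0]\mid O).
\]
By \eqref{eq:suff}, $\limsup\frac1nI([\bX];\Pi\mid\bZ)\le I([X_0];U\mid Z_0,Q)\le\E\,\cI(R)$. Finally,
\[
I(\bX;\Pi\mid[\bX],\bZ)\le I(\bX;\bY\mid[\bX],\bZ)+I(\bX;\Pi\mid\bY,\bZ)\le Ch^2n+o(n).
\]
Here we used that $[\bX]$ determines the mean of $\bY$ up to $Ch\sqrt n$ in Frobenius norm. Let $h\downarrow0$. \qed

\section{The reference protocol: Proof of Proposition~\ref{prop:ref}}\label{sec:ref}

Fix an integer $j$. In this section $[\cdot]$ clips each coordinate to $[-j,j]$ and rounds it to the nearest multiple of $1/j$. We first let $n\to\infty$ with $j$ fixed.

In round $r$, the speaker $l$ uses a fresh private linear observation $\bV^r$ of strength $s_rI_d$, where $s_r>0$ is chosen below. Let $F_r$ consist of $\bY_l$, $[\bZ]$, the earlier messages and her earlier private observations. She computes
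\begin{align}
\bmm^r=\E[\bX\mid F_r,\bV^r],\qquad\bU^r=\sU_l(\bmm^r),\qquad\bm M^r=\big[\bU^r+j^{-1}\bm G^r\big],\label{eq:protocol}
\end{align}
where $\bm G^r$ is a private standard Gaussian matrix. She publishes $\bm M^r$, which has $O(n\log(2j))$ bits. The protocol is equivariant under simultaneous permutations of the $n$ indices.

Given matrices $Q^1,Q^2,\dots$, define a \emph{single-letter model} as follows. Suppose that $l$ speaks in round $r$ and previously spoke in round $r'$, with $r'=0$, $U^0=0$ and $Q^0=0$ if there is no such round. Given $(X_0,Z_0)$ and all earlier variables, let
\begin{align}
U^r-U^{r'}\sim\mathcal N(D_rX_0,D_r),\qquad D_r=\cK_l(Q^r-Q^{r'}),\qquad M^r=[U^r+j^{-1}G^r].\label{eq:single}
\end{align}
In this model the messages of different agents are independent given $X_0$. We prove the following by induction on $r$, for suitable $s_r$ and $Q^r$.
\begin{itemize}
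\item[(A$_r$)] $\frac1n(\bmm^r)^\top\bmm^r\to Q^r$ in probability. A further linear observation of vanishing strength changes $\bmm^r$ by $o(n)$ in expected squared norm.
\item[(B$_r$)] The empirical law of the rows of $(\bX,\bZ,\bU^1,\bm M^1,\dots,\bU^r,\bm M^r)$ converges weakly, in probability, to the single-letter law.
\end{itemize}
Statement (B$_0$) is the law of large numbers. As in Section~\ref{sec:dom}, test functions in (B$_r$) need only be measurable in $(X_i,Z_i)$.

\subsection{Incoming messages are memoryless}

Assume (B$_r$). Let $\Pi=(\bm M^1,\dots,\bm M^r)$, with rows $\Pi_i$, and let $\Pi_0$ be its single-letter version. The conditional probabilities $w(\pi\mid x)$ of $\Pi_0$ given $X_0$ are continuous and positive on the unit ball. We claim that
\begin{align}
\E\,D_{\rm KL}\Big(P_{\Pi\mid\bX,\bZ}\,\Big\|\,\prod_iw(\cdot\mid X_i)\Big)=o(n).\label{eq:kl}
\end{align}
By (B$_r$), the left-hand side is $nH(\Pi_0\mid X_0)-H(\Pi\mid\bX,[\bZ])+o(n)$.

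Let $\bX^h$ be a finite quantization of $\bX$ with mesh $h$. The rows of $(\bX^h,[\bZ],\Pi)$ are exchangeable and lie in a fixed finite set. Given its type, this array is uniform on a type class, and its type converges. Counting the type class and subtracting $H(\bX^h,[\bZ])$ gives
\[
H(\Pi\mid\bX^h,[\bZ])\ge nH(\Pi_0\mid X_0^h,[Z_0])-o(n)\ge nH(\Pi_0\mid X_0)-o(n).
\]
Given $[\bZ]$, the transcript depends on $\bX$ only through Gaussian observations, so $I(\bX;\Pi\mid\bX^h,[\bZ])\le Ch^2n$. Letting $h\downarrow0$ proves \eqref{eq:kl}.

Fix any agent $l$, and let $\Xi_l$ be her private observations. Under the true law $P$ of $(\bX,\bZ,\bY_l,\Xi_l,\Pi)$, her own messages are generated by \eqref{eq:protocol}. Each other message is generated by its conditional law given $\bX$, $\bZ$ and the earlier messages, as in Lemma~\ref{lem:mono}. Let $P'$ be obtained by replacing the latter kernels with the products of their single-letter versions. By the chain rule, \eqref{eq:kl} is a sum of nonnegative terms, one for each round. The divergence $D_{\rm KL}(P\,\|\,P')$ is the sum over the rounds in which $l$ listens, so it is $o(n)$.

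The single-letter kernels of the other agents do not depend on the messages of $l$. Under $P'$, the incoming messages are therefore ordinary i.i.d.\ side information, and the messages of $l$ add nothing to her knowledge. Lemma~\ref{lem:transfer} in the Appendix now gives the following.
\begin{itemize}
\item[(C$_r$)] Let $F$ consist of $\bY_l$, $\Pi$, either $\bZ$ or $[\bZ]$, and any of the private observations of $l$. Then $F$ has profile $\hat\cI'_l(\cdot)-\hat\cI'_l(0)$. Here $\hat\cI_l'$ is formula \eqref{eq:reeves} for the side information $Z_0'$ that consists of $Z_0$ or $[Z_0]$, those private observations, and the single-letter messages of the other agents.
\end{itemize}

\subsection{The next message}

Assume the statements up to round $r-1$, and let $l=l_r$. Let $\cJ'$ be the profile of $F_r$ given by (C$_{r-1}$), and let $\Phi'$ be the response for the same side information. Choose $s_r>0$ to be a continuity point of the monotone function $s\mapsto\Phi'(sI_d)$. This excludes only countably many values. Set $Q^r=\Phi'(s_rI_d)$.

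By the chain rule, $(F_r,\bV^r)$ has profile $\cJ'(s_rI_d+\cdot)-\cJ'(s_rI_d)$. Lemma~\ref{lem:advice} gives $\frac1n(\bmm^r)^\top\bmm^r\preceq Q^r+\delta I_d$ w.h.p.\ for every $\delta>0$. For the reverse bound, the I-MMSE relation and \eqref{eq:slope} give, for $s<s_r$,
\[
\limsup\tfrac1n\tr\MMSE(\bX\mid F_r,\bV^r)\le\frac{2\{\cJ'(s_rI_d)-\cJ'(sI_d)\}}{s_r-s}\le\tr\big(\Lambda-\Phi'(sI_d)\big).
\]
Letting $s\uparrow s_r$, we get $\liminf\frac1n\E\|\bmm^r\|_F^2\ge\tr Q^r$. The two bounds imply convergence in probability. The upper bound also holds for the posterior mean $\tilde\bmm^r$ given a further observation of vanishing strength. Hence
$\E\|\tilde\bmm^r-\bmm^r\|_F^2=\E\|\tilde\bmm^r\|_F^2-\E\|\bmm^r\|_F^2=o(n)$.
This proves (A$_r$). The knowledge of agent $l$ increases with time, so $D_r\succeq0$.

For (B$_r$), apply Theorem~\ref{thm:clt} after round $k$, for $k=r-1$ and $k=r$. The context of an agent consists of $[\bZ]$ and of the messages and her private observations up to her last round. As in Section~\ref{sec:clt}, we append finely rounded copies of her fields to the transcript and to her own context, which leaves the posteriors unchanged. The weights in \eqref{eq:clt} may then depend on $U_i^1,\dots,U_i^k$. By (A) and \eqref{eq:op}, we may replace the estimates and overlaps in the theorem by those of the protocol.

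Let $R^k=D_1+\dots+D_k$. Let $N_i^k$ be $T_i-(A-R^k)X_i$ minus the sum of the most recent fields of the agents after round $k$. Then
\[
\delta_i\coloneqq N_i^{r-1}-N_i^r=U_i^r-U_i^{r'}-D_rX_i .
\]
Let $\phi_i$ be a bounded Lipschitz function of the $i$th row of the array in (B$_{r-1}$). Use \eqref{eq:clt} with weights $\phi_ie^{\ii t^\top\delta_i}$ for $k=r$, and with weights $\phi_i$ for $k=r-1$. Up to terms that vanish in probability,
\[
e^{-t^\top(A-R^r)t/2}\,\frac1n\sum_i\phi_ie^{\ii t^\top\delta_i}=\frac1n\sum_i\phi_ie^{\ii t^\top N_i^{r-1}}=e^{-t^\top(A-R^{r-1})t/2}\,\frac1n\sum_i\phi_i .
\]
The empirical laws are tight by \eqref{eq:op}. So in the limit $\delta_i$ is $\mathcal N(0,D_r)$ and independent of the earlier variables. Adding the independent noise $\bm G^r$ and quantizing gives (B$_r$).

\subsection{Refining the quantization}

We now choose $s_r=s_r(j)\to0$ so that $Q^r\to Q^{(r)}$ as $j\to\infty$. Suppose that this has been done before round $r$. Fix an agent $l$, let $R=R^{(r-1)}_{-l}$, and let $Z'_0$ be as in (C$_{r-1}$), with private observations whose strengths tend to zero.

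By \eqref{eq:single}, $Z'_0$ is less informative than $Z_0$ together with a linear observation whose strength tends to $R$. On the other hand, it determines $[Z_0]$ and the sum of the last messages of the other agents. Jointly with $X_0$, these converge in law to $Z_0$ and $RX_0+R^{1/2}W_0$. For bounded signals the MMSE is upper semicontinuous under weak convergence, because continuous estimators are dense. These two bounds show that, for every $H$, the MMSE matrix given $Z_0'$ and a linear observation of strength $H$ tends to $\Lambda-\Gamma(R+H)$.

By the I-MMSE relation, the function $\cI$ for the side information $Z'_0$ converges locally uniformly to $\cI(R+\cdot)-\cI(R)$. The infimum in \eqref{eq:maxmin} can be restricted to a fixed bounded set. Hence the profile in (C$_{r-1}$) converges locally uniformly to $\cJ_{l,R}$.

Take $l=l_r$, and let $e_j=j^{-1}+\sup_{\|H\|\le1}|\cJ'(H)-\cJ_{l,R}(H)|$. Choose the continuity point $s_r$ in $[\sqrt{e_j},2\sqrt{e_j}]$. By \eqref{eq:slope},
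\[
\tfrac12\langle H,\Lambda-Q^r\rangle\ge\cJ'(s_rI_d+H)-\cJ'(s_rI_d)\to\cJ_{l,R}(H).
\]
Scaling $H$ to zero shows that every limit point of $Q^r$ is at most $\Phi_l(R)=Q^{(r)}$. Also by \eqref{eq:slope}, for large $j$,
\[
\tr(\Lambda-Q^r)\le\frac2{s_r}\cJ'(s_rI_d)\le\tr\big(\Lambda-Q^{(r)}\big)+2\sqrt{e_j}.
\]
So $Q^r\to Q^{(r)}$.

Finally let $j=j_n\to\infty$ sufficiently slowly. Part (i) of the proposition follows from (C$_r$) and the convergence of the profiles. For part (ii), let $\bar M_1$ be the sum of the first rows of the agents' most recent messages. By (B$_r$) and exchangeability, $(X_1,Z_1,\bar M_1)$ converges in law to $(X_0,Z_0,R^{(r)}X_0+(R^{(r)})^{1/2}W_0)$. Upper semicontinuity gives the MMSE bound. Independence of the rows gives $I(\bX;\Pi^0_{\le r}\mid\bZ)\ge nI(X_1;\bar M_1\mid Z_1)$. The last mutual information is lower semicontinuous under weak convergence, since the law of $(X_1,Z_1)$ is fixed. This proves (ii). Keeping $j$ large but fixed gives the protocols with $O(n)$ bits in Remark~\ref{rem:bits}. \qed

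\appendix

\section{Stability of the profile}

\begin{lemma}\label{lem:transfer}
Under $P'$, let the rows of $(\bX,\bZ')$ be i.i.d.\ with a fixed law and $\|X_i\|\le1$, and let $\bY_l$ be given by \eqref{eq:model}. Let $F$ consist of $(\bY_l,\bZ')$ and further variables that are conditionally independent of $\bX$ given $(\bY_l,\bZ')$. Let $P$ be another law of $(\bX,F)$ with $D_{\rm KL}(P\,\|\,P')=o(n)$. Then, under $P$, $F$ has profile $\hat\cI'_l(\cdot)-\hat\cI'_l(0)$, where $\hat\cI'_l$ is formula \eqref{eq:reeves} for the side information $\bZ'$.
\end{lemma}

\begin{proof}
Let $\imath'$ denote information densities under $P'$, and put $\vartheta(\bx)=(\theta_l(\bx),\bx H^{1/2})$. Let $\bW$ collect the noise in $(\bY_l,\bV_H)$. Then
\[
-\imath'(\bX;\bY_l,\bV_H\mid\bZ')=\log\int\exp\Big\{\langle\bW,\vartheta(\bx)-\vartheta(\bX)\rangle-\tfrac12\|\vartheta(\bx)-\vartheta(\bX)\|_F^2\Big\}\prod_iP'(\dd x_i\mid Z'_i).
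\]
This is $C\sqrt n$-Lipschitz in $\bW$. Its mean over $\bW$ has bounded differences in the rows. Indeed, the coordinates of $\vartheta$ that involve row $i$ have bounded total norm. By Jensen's inequality, deleting them changes the mean by at most $C$, and the result does not depend on $(X_i,Z_i')$.

Now $\imath'(\bX;\bV_H\mid F)=\imath'(\bX;\bY_l,\bV_H\mid\bZ')-\imath'(\bX;\bY_l\mid\bZ')$. Gaussian concentration, McDiarmid's inequality and \eqref{eq:reeves} show that, for each $\delta>0$ and large $n$, the event
\[
\mathcal E=\big\{\big|\tfrac1n\imath'(\bX;\bV_H\mid F)-\hat\cI'_l(H)+\hat\cI'_l(0)\big|>\delta\big\}
\]
has $P'(\mathcal E)\le e^{-cn}$ for some $c>0$. Therefore $P(\mathcal E)\le(D_{\rm KL}(P\,\|\,P')+\log2)/(cn)\to0$. Finally,
\[
\imath'(\bX;\bV_H\mid F)-\imath(\bX;\bV_H\mid F)=\log\frac{\dd P_{\bV_H\mid F}}{\dd P'_{\bV_H\mid F}}.
\]
By data processing this log-likelihood ratio has mean $o(n)$ under $P$, so it is $o(n)$ in probability.
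\end{proof}

\end{document}
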